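# Fair Subset Selection for Two Categories: Constant Loss per Item with One Extra Item

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair determinantal selection asks for $k$ items whose log-determinant is large under the kernel of every category. One kernel can be optimized with a constant loss per item. For several kernels, submodular methods lose a fixed fraction of the logarithm of the condition number. We ask at which number of categories this dependence becomes necessary. For any two positive-definite kernels, a randomized polynomial-time algorithm returns at most $k+1$ items. Among them, each category finds $k$ that meet its target up to an absolute constant per item. The targets may be any pair attained by a $k$-subset, or in expectation by a random $k$-subset. With exactly $k$ items, the minimum and the soft minimum of the two scores can be optimized with loss $O(1)+(\log\kappa)/k$, where $\kappa$ bounds the condition numbers. For three overlapping categories with a small ridge $\rho$, achieving loss $c\log(1/\rho)$ is NP-hard for an absolute $c>0$, even with $ck$ extra items. The algorithm rests on a crossing theorem for pairs of strongly Rayleigh distributions.

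## 1 Introduction

Two categories that share a pool of items need not agree on which items are redundant. A subset can span a large volume for one and be nearly degenerate for the other. Xu, Zhang and Nguyen (2026) model this with one kernel per category and maximize a soft minimum of the log-determinants. They show that exact-minimum greedy with swaps has unbounded loss already for two categories. Their Stiefel relaxation has an unbounded gap, and its rounding has no approximation guarantee.

The minimum is what makes the problem difficult. An algorithm for weighted sums may return a subset that serves only the first category and then, after a tiny change of weights, a disjoint subset that serves only the second. A lottery between the two is fair in expectation, but neither outcome is fair, and their union doubles the budget. Mixing their items can destroy both determinants. Two questions follow. Can such a lottery be replaced by one selection of nearly the same size? Does the answer depend on the number of categories?

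**Contributions.**

1. **Two categories.** For two positive-definite kernels and any targets attained by a lottery, we find two $k$-subsets at most one swap apart. Each meets its own target within a factor $e^{O(k)}$ in determinant. The factor is independent of the pool size and the conditioning (Theorem 1). Insisting on one $k$-subset adds $(\log\kappa)/k$ to the loss per item (Corollary 1).
2. **A crossing theorem.** Suppose two strongly Rayleigh distributions on $m$ items both give substantial mass to some set on each side of a linear threshold. Then a single swap crosses the threshold, in a prescribed direction, and the pair it joins also has substantial mass. Here substantial means $e^{-O(m)}$ (Theorem 3).
3. **Three categories.** For the zero-floor kernels of Xu et al. with three categories and a small ridge, it is NP-hard to avoid a loss of order $\log(1/\rho)$. This is the order of the worst loss of any subset (Theorem 2).

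## 2 Background and Related Work

We review the guarantees for one determinant, then those for several objectives, and then the sources of our tools.

**One determinant.** Nikolov (2015) approximates the largest $k\times k$ principal minor within $e^{k+o(k)}$. A factor exponential in $k$ is necessary unless P = NP (Çivril and Magdon-Ismail, 2013). Under partition constraints, Nikolov and Singh (2016) estimate the optimum within $e^{k}$. Algorithms that find a subset within $e^{O(k)}$ are recent, both for partitions (Bansal and Xu, 2026; Sun and Vondrák, 2026) and for matroids (Bansal et al., 2026; Laddha, 2026). All of these results have a single objective.

**Several objectives.** After rescaling by its smallest eigenvalue, a kernel has a monotone submodular log-determinant. A constant number of such functions can be approximated simultaneously within $1-1/e-\varepsilon$ (Chekuri et al., 2010). This bounds the loss per item by $(1/e+\varepsilon)\log\kappa$. SATURATE instead enlarges the budget by a logarithmic factor (Krause et al., 2008). Ohsaka and Matsuoka (2020) prove hardness results for products of determinants. Peregudin (2026) studies the continuous problem of choosing a common subspace. We know of no earlier conditioning-free guarantee for two arbitrary kernels that uses $k+O(1)$ items.

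**Patching and counting.** For linear objectives, two solutions can be patched at the price of a few elements. This is done for budgeted matroid intersection by Berger et al. (2011) and for exact matching by Yuster (2012). We follow their Lagrangian outline, and our ordering of the items plays the role of the gasoline lemma. Their exchange arguments do not directly control a determinant.

Our replacement works on configurations with one defect, as in Jerrum et al. (2004). It conditions on one element at a time, as in Feder and Mihail (1992). It is therefore a relative of the mixing arguments used for approximate counting, which has recently been extended to common bases of two matroids (OpenAI, 2026). We need only an exponential bound and prove it directly.

Three other tools are adapted from earlier work. The reduction to $O(k)$ items extends the relaxation and curvature argument of Bansal et al. (2026) to two objectives. The overlap bound is the induction of Gurvits (2008); see also Anari and Oveis Gharan (2017). The final search combines coefficient extraction (Camerini et al., 1992) with anti-concentration (Ebrahimi et al., 2017).

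## 3 Two Categories, and Why Not Three

**Scores.** Let $L^{(1)},\dots,L^{(M)}$ be rational positive-definite $n\times n$ matrices, and let $1\le k<n$. For $|S|=k$ and $\tau>0$, write
$$
\ell_q(S)=\log\det L^{(q)}_S,\qquad d_q(S)=\frac{\ell_q(S)}k,\qquad
F_\tau(S)=-\tau\log\Big[\frac1M\sum_q e^{-d_q(S)/\tau}\Big],
$$
and put $F_0=\min_q d_q$. Let $\kappa=\max_{q,i}L^{(q)}_{ii}/\lambda_{\min}(L^{(q)})$, which is at most the largest condition number.

The *category kernels* of Xu et al. are $L^{(q)}=\Omega_qK\Omega_q+\rho I$. Here $K$ is a Gram matrix of unit features. The diagonal matrix $\Omega_q$ equals one on the category $G_q$ and equals a floor in $[0,1]$ elsewhere. These kernels have $\kappa\le1+1/\rho$.

**Two categories.** Call $(a_1,a_2)$ *attainable* if some random $k$-subset $S$ has $\mathbb E\,\ell_q(S)\ge a_q$ for $q=1,2$. Call two $k$-subsets *adjacent* if their union has at most $k+1$ items.

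**Theorem 1 (One extra item).** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given two rational positive-definite kernels, a size $k$, and attainable rational targets, it returns with probability at least $1/2$ adjacent $k$-subsets $S_1,S_2$ such that*
$$
\ell_1(S_1)\ge a_1-Ck,\qquad \ell_2(S_2)\ge a_2-Ck .
$$

In words, the two categories agree on $k-1$ items and each chooses one more. The constant cannot be made arbitrarily small unless NP $\subseteq$ BPP, since equal kernels give the one-kernel problem.

**Corollary 1 (Exactly $k$ items).** *For $M=2$ and rational $\tau\ge0$, a randomized polynomial-time algorithm returns with probability at least $1/2$ a $k$-subset $S$ with*
$$
F_\tau(S)\ \ge\ \max_{|T|=k}F_\tau(T)-(C+2)-\frac{\log\kappa}k .
$$
*For two category kernels the loss is thus an absolute constant whenever $k\ge\log(1+1/\rho)$.*

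**The extra item is needed against lotteries.** Take $n=k+1$, $L^{(1)}=\mathrm{diag}(1,\kappa,\kappa,\dots,\kappa)$ and $L^{(2)}=\mathrm{diag}(\kappa,1,\kappa,\dots,\kappa)$. Omitting one of the first two items at random attains $(k-\frac12)\log\kappa$ for both categories. Every fixed $k$-subset leaves some category with only $(k-1)\log\kappa$.

**Three categories.** With a third category, even a small linear number of extra items does not help.

**Theorem 2 (Three categories are hard).** *There is an absolute $c>0$ such that the following holds for every sufficiently small fixed rational $\zeta>0$. For three category kernels with zero floor and ridge $\rho=\zeta^3$, it is NP-hard to distinguish these cases, where $a=\log\rho-\log\zeta$:*

1. *Some $k$-subset $S$ has $d_q(S)\ge a$ for $q=1,2,3$.*
2. *All $k$-subsets $S_1,S_2,S_3$ with $|S_1\cup S_2\cup S_3|\le(1+c)k$ have $\frac13\sum_qd_q(S_q)<a-c\log(1/\rho)$.*

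Since $F_\tau$ lies between the minimum and the mean, the gap holds at every temperature. Every subset has loss at most $\log(1+1/\rho)$, so its order is tight. All proofs are in Appendix A.

## 4 From a Lottery to Adjacent Subsets

The algorithm first shrinks the pool. It then uses item prices to express the conflict between the categories as one linear threshold, and finally crosses that threshold.

**A small pool.** Let $\mathcal P=\{x\in[0,1]^n:\sum_ix_i=k\}$. With $H$ denoting entropy, define
$$
\varphi_q(x)=\max\{\mathbb E_\nu\,\ell_q+H(\nu):\ \nu\text{ is a law on $k$-subsets with marginals }x\}.
$$

**Proposition 1 (Small pool).** *For attainable targets, one can find in polynomial time a set $N$ of at most $28k$ items that supports some $x\in\mathcal P$ with $\varphi_q(x)\ge a_q-62k$ for $q=1,2$.*

From now on we restrict to $N$, put $m=|N|$, and lower each $a_q$ by $62k$. A loss of $O(m)$ is now affordable. If $m=k$, the set $N$ itself meets both targets, so assume $m>k$. Let $B\ge n$ be an integer, polynomial in the input length, that bounds every $|\ell_q(S)|$. We may assume that it also bounds $|a_q|$. Put $\eta=1/(4B)$.

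**Prices.** Take weights $w_1,w_2\ge\eta$ with $w_1+w_2=1$, and prices $p\in\mathbb R^N$. Write $p(S)=\sum_{i\in S}p_i$. Define probability laws $\nu_1,\nu_2$ on $k$-subsets, with normalizing constants $\Phi_1,\Phi_2$, by
$$
\begin{aligned}
\ell_1(S)-a_1&=\log\nu_1(S)+\Phi_1+p(S)/w_1,\\
\ell_2(S)-a_2&=\log\nu_2(S)+\Phi_2-p(S)/w_2 .
\end{aligned}\tag{1}
$$
Each is the fixed-size determinantal law of a diagonally rescaled kernel. The *mass* of a pair $(S_1,S_2)$ is $\nu_1(S_1)\nu_2(S_2)$. The mass of a set $S$ is that of $(S,S)$.

**Proposition 2 (Prices).** *Given $w$ and $0<\xi<1$, one can compute prices $p_w$, in time polynomial in the input length and $\log(1/\xi)$, such that:*

1. *$\|p_w\|_\infty=O(B)$ and $\Phi_1,\Phi_2\ge-1$.*
2. *$\sum_S\nu_1(S)\nu_2(S)\ge2^{-m}-\xi$.*
3. *If $|w_1-w_1'|\le\xi^2/\mathrm{poly}(B)$ for a suitable fixed polynomial, then the laws at $(w,p_w)$ and $(w',p_{w'})$ are within total variation distance $\xi$.*

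By (1), it now suffices to find an adjacent pair of mass $e^{-O(m)}$ with $p(S_1)\ge0\ge p(S_2)$.

**Crossing the threshold.** A polynomial is *stable* if it is identically zero or has no root with all coordinates in the open upper half-plane. A law $\nu$ is *strongly Rayleigh* if $\sum_S\nu(S)\prod_{i\in S}y_i$ is stable. The laws in (1) have this property.

**Theorem 3 (Crossing).** *Let $\nu_1,\nu_2$ be strongly Rayleigh laws on the $k$-subsets of $[m]$, and let $p\in\mathbb R^m$. Suppose sets $S^+,S^-$ each have mass at least $\mu>0$, and $p(S^+)\ge0>p(S^-)$. Then some adjacent pair satisfies*
$$
p(S_1)\ge0>p(S_2),\qquad \nu_1(S_1)\nu_2(S_2)\ge\frac{\mu^2}{4\cdot144^m}.
$$

The sets $S^+$ and $S^-$ may be disjoint, and they may be the only sets of positive mass. The theorem gives existence only. The determinantal form of the laws makes the search efficient.

**Proposition 3 (Extraction).** *Consider the laws at $(w,p_w)$, and let $\lambda\in\mathbb Z^N$ have polynomially bounded entries. Let $\mathcal F$ be either the family of all pairs $(S,S)$, or the family of adjacent pairs with $\lambda(S_1)\ge0$ and $\lambda(S_2)\le k$. Suppose $\mathcal F$ contains a pair of mass $\mu\ge e^{-O(m)}$. Then a randomized polynomial-time algorithm finds, with probability at least $1/2$, a pair in $\mathcal F$ of mass at least $e^{-O(m)}\mu$.*

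**Algorithm 1: Fair selection for two kernels**

1. Shrink the pool by Proposition 1.
2. For each weight $w$ tested below, compute $p_w$ and extract a set $S_w$ of mass $e^{-O(m)}$.
3. Test $w=(1-\eta,\eta)$, and return $(S_w,S_w)$ if $p_w(S_w)<0$. Test $w=(\eta,1-\eta)$, and return $(S_w,S_w)$ if $p_w(S_w)\ge0$.
4. Bisect to obtain exponentially close weights $w,w'$ with $p_w(S_w)\ge0>p_{w'}(S_{w'})$.
5. If $p_w(S_{w'})\ge0$, return $(S_{w'},S_{w'})$.
6. Otherwise put $\lambda_i=\lceil k(p_w)_i/\eta\rceil$. Extract and return an adjacent pair with $\lambda(S_1)\ge0$ and $\lambda(S_2)\le k$.

## 5 Discussion and Future Work

The approximability of fair determinantal selection changes between two and three categories. With two, ill-conditioning costs at most one item. With three, it can cost a constant fraction of the whole range of scores.

Our constant $C$ is large and unoptimized, and we make no claim about practical running time. We have shown that the term $(\log\kappa)/k$ is necessary, up to a factor of two, only against lotteries. Whether it can be removed against the best single subset remains open. Another open case is that of many categories with at most two labels per item, since our hard instances use items with three.

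## A Technical Appendix

Section A.1 collects the facts on stable polynomials. Sections A.2–A.5 prove the results of Section 4, and Sections A.6–A.7 prove those of Section 3. We write $y^S=\prod_{i\in S}y_i$.

### A.1 Stable polynomials

We use the following standard facts (Borcea et al., 2009; Brändén and Huh, 2020).

- For $L\succeq0$, the polynomial $g_L(y)=\sum_{|S|=k}\det(L_S)\,y^S$ is stable. It is a coefficient of a characteristic polynomial, so it can be evaluated in polynomial time.
- Stability is preserved by products, positive rescaling of variables, identification of variables, differentiation, and substitution of a real number for a variable. The complement of a strongly Rayleigh random set is strongly Rayleigh.
- A nonzero homogeneous stable polynomial with nonnegative coefficients is log-concave on the positive orthant. If it is quadratic, its Hessian has at most one positive eigenvalue.

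We also need two known consequences, whose proofs are short.

**Lemma 1 (Triangle inequality).** *Let $c_{ij}$ be the coefficient of $y_iy_j$ in a stable quadratic form in four variables with nonnegative coefficients. Then each of $\sqrt{c_{12}c_{34}}$, $\sqrt{c_{13}c_{24}}$, $\sqrt{c_{14}c_{23}}$ is at most the sum of the other two.*

*Proof.* Replace the diagonal of the Hessian by zero. The result has trace zero and at most one positive eigenvalue, so its determinant is nonpositive. If $X,Y,Z$ are the three square roots, this determinant equals
$$
-(X+Y+Z)(Y+Z-X)(X+Z-Y)(X+Y-Z).
$$
It would be positive if a triangle inequality failed. ∎

**Lemma 2 (Overlap).** *Two strongly Rayleigh laws on $[m]$ with equal marginals satisfy $\sum_S\nu_1(S)\nu_2(S)\ge2^{-m}$.*

*Proof.* The sum is the coefficient of $u_1\cdots u_m$ in the stable polynomial
$$
Q(u)=\sum_{S_1,S_2}\nu_1(S_1)\nu_2(S_2)\,u^{[m]\setminus S_1}u^{S_2}.
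$$
Each exponent has mean one, so Jensen's inequality gives $Q(u)\ge u_1\cdots u_m$ for $u>0$. Write $Q=a+bu_m+cu_m^2$. For positive values of the other variables this polynomial is real-rooted, so $b^2\ge4ac$. Hence
$$
u_1\cdots u_{m-1}\le\inf_{u_m>0}Q/u_m=b+2\sqrt{ac}\le2b .
$$
The polynomial $2b$ is stable and satisfies the same hypothesis in one variable fewer. Repeat $m$ times. ∎

### A.2 Shrinking the pool

*Proof of Proposition 1.* Let $B\ge n$ bound every $|\ell_q(S)|$, and put $\Psi_q(x)=\varphi_q(x)+\sum_ix_i\log x_i$.

*The relaxation.* Maximum-entropy duality on the support of $x$ gives
$$
\Psi_q(x)=\inf_\theta\big[\log g_{L^{(q)}}(x_1e^{\theta_1},\dots,x_ne^{\theta_n})-\langle\theta,x\rangle\big].
$$
Thus $\Psi_q$ is an infimum of concave functions and is concave. Also $\Psi_q(\mathbf 1_S)=\ell_q(S)$ and $\Psi_q\le\varphi_q$. By Jensen's inequality, the marginals of a lottery attaining the targets satisfy $\Psi_q\ge a_q$.

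Maximum-entropy values over $\mathcal P$ can be approximated in polynomial time, because $g_L$ can be evaluated (Straszak and Vishnoi, 2019). The ellipsoid method therefore finds $x\in\mathcal P$ with $\Psi_q(x)\ge a_q-1$ for both $q$.

*Continuity.* Let $\nu$ have marginals $x$, and suppose $x-te_i+te_j\in\mathcal P$ with $t>0$. We obtain these new marginals by changing at most $2t$ of the mass of $\nu$. First replace $i$ by $j$ in sets containing $i$ but not $j$, up to mass $t$. If a shortfall $t'$ remains, then mass at least $t'$ lies on sets $S$ containing both items, and mass at least $t'$ lies on sets $S'$ containing neither. Pair these masses, choose $l\in S'\setminus S$, and replace the pair by $S-i+l$ and $S'-l+j$.

Chaining these moves reaches any $y\in\mathcal P$ within total variation distance $\|x-y\|_1$. The continuity bound for entropy then gives
$$
|\Psi_q(x)-\Psi_q(y)|=O\big(B\|x-y\|_1^{1/2}\big)\qquad\text{for }\|x-y\|_1\le1.
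$$
While the support exceeds $28k$, we delete any coordinate below a threshold $\delta$ and spread its value over the remaining support. This happens at most $n$ times. For a suitable $\delta=1/\mathrm{poly}(B)$, all deletions together lower each $\Psi_q$, and also $\|x\|^2$, by at most one.

*Directions of small curvature.* Suppose $x$ has $m>28k$ nonzero coordinates, each at least $\delta$. Work on these coordinates and fix $q$. The law attaining $\varphi_q(x)$ has the form $\nu(S)\propto e^{\ell_q(S)+\theta(S)}$ on the vertices of the smallest face containing $x$. It is strongly Rayleigh. Let $\Sigma$ be its covariance matrix and $D=\mathrm{diag}(x)$. Log-concavity at the all-ones point gives $E:=D-\Sigma\succeq0$, and $E_{ii}=x_i^2$.

The matrix $G=D^{-1/2}ED^{-1/2}$ has trace $k$, so at most $2k$ of its eigenvalues exceed $1/2$. The matrix $D^{-1}ED^{-1}$ has trace $m$, so at most $m/8$ of its eigenvalues exceed $8$.

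Consider unit vectors $v$ orthogonal to the latter eigenvectors, and such that $u=D^{-1/2}v$ is orthogonal to the former. Put $b=D^{-1/2}(I-G)^{-1}u$, with the inverse taken on the remaining eigenspaces of $G$. Then $\Sigma b=v$ and $\|b\|\le2/\delta$. Moreover,
$$
b^\top\Sigma b\le\|u\|^2+2u^\top Gu\le\sum_iv_i^2/x_i+16. \tag{2}
$$

Let $s=\delta^3/(9n^2)$ and $X(S)=s\langle b,\mathbf 1_S-x\rangle$, so that $|X|\le2s\sqrt n/\delta\le1/2$. The law $(1+X)\nu$ has marginals $x+sv$. It shows that $x+sv\in\mathcal P$ and
$$
\varphi_q(x+sv)\ge\varphi_q(x)-s\langle\theta,v\rangle-\mathbb E_\nu[(1+X)\log(1+X)].
$$
For $|t|\le1/2$ we have $|(1+t)\log(1+t)-t-t^2/2|\le|t|^3$. Apply this to $X$ and to each $sv_i/x_i$. By (2), the quadratic terms in the resulting lower bound on $\Psi_q(x+sv)-\Psi_q(x)$ sum to at least $-8s^2$. The cubic errors total at most $9n^2s^3/\delta^3=s^2$. One further linear condition on $v$ removes the first-order term, and then
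$$
\Psi_q(x+sv)\ge\Psi_q(x)-9s^2.
$$

*The step.* Impose these conditions for both categories, together with $v\perp x$. Their total codimension is at most $4k+m/4+3\le m/2$. The projector onto the remaining subspace has a diagonal entry of at least $1/2$. Hence the subspace contains a unit vector $v$ with some $v_i\ge1/\sqrt2$. For this $i$, the convex system
$$
y\in\mathcal P,\quad \operatorname{supp}y\subseteq\operatorname{supp}x,\quad
\Psi_q(y)\ge\Psi_q(x)-9s^2\ \ (q=1,2),\quad \langle x,y-x\rangle\ge0,\quad y_i-x_i\ge s/\sqrt2
$$
is feasible. Try every $i$ and solve to a small inverse-polynomial accuracy, keeping the iterates on a fixed rational grid. This gives $y$ with $\Psi_q(y)\ge\Psi_q(x)-10s^2$ and $\|y\|^2\ge\|x\|^2+s^2/3$.

Since $\|x\|^2\le k$ on $\mathcal P$, at most $3(k+1)/s^2$ steps occur before the support is at most $28k$. The total loss is at most $30(k+1)+2\le62k$. ∎

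### A.3 Prices

*Proof of Proposition 2.* Put $J(w,p)=w_1\Phi_1+w_2\Phi_2$. This function is convex in $p$. Adding a constant to all prices changes neither $J$ nor the two laws.

Let $x$ come from Proposition 1, so that $\varphi_q(x)\ge a_q$ for the lowered targets. The Gibbs variational inequality gives
$$
J(w,p)\ge w_1(\varphi_1(x)-a_1)-\langle p,x\rangle+w_2(\varphi_2(x)-a_2)+\langle p,x\rangle\ge0.
$$
We also have $J(w,0)\le3B$, while
$$
J(w,p)\ge-2B+\max_Sp(S)-\min_Sp(S)\ge-2B+\max_ip_i-\min_ip_i.
$$
So a minimizer $p^*$ exists, and the entries of any near-minimizer differ by $O(B)$.

Use the ellipsoid method to minimize $J$ within $\xi'=\xi^2/\mathrm{poly}(B)$. Shift the prices so that $\Phi_1=\Phi_2=J$, up to rounding, and call the result $p_w$. Since $\nu_q\le1$, equation (1) gives $|p_w(S)|=O(B)$ for every $S$. This proves part 1.

At $p^*$ the gradient vanishes, so its laws $\nu_1^*,\nu_2^*$ have equal marginals. The linear terms therefore cancel in the identity
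$$
J(w,p)-J(w,p^*)=w_1\mathrm{KL}(\nu_1^*\|\nu_1)+w_2\mathrm{KL}(\nu_2^*\|\nu_2).
$$
By Pinsker's inequality, the laws of any $\xi'$-minimizer are within total variation distance $\sqrt{\xi'/\eta}$ of $\nu_1^*,\nu_2^*$. Lemma 2 now gives part 2.

For $\|p\|_\infty=O(B)$ and $w_q\ge\eta$, both $J$ and every $\log\nu_q(S)$ are $\mathrm{poly}(B)$-Lipschitz in $w$. Hence $p_{w'}$ minimizes $J(w,\cdot)$ within $\xi'+\mathrm{poly}(B)|w_1-w_1'|$. The Pinsker bound compares the laws at $(w,p_w)$ and $(w,p_{w'})$. The Lipschitz bound compares the latter with the laws at $(w',p_{w'})$. This proves part 3. ∎

### A.4 Crossing a threshold in one swap

Order the items so that $p_1\ge\dots\ge p_m$. Let $\gamma$ be the largest mass of an adjacent pair with $p(S_1)\ge0>p(S_2)$. For any pair, put $f=\mathbf 1\{p(S_1)\ge0\}$.

**Tokens.** Give each item $e$ two tokens $e^-$ and $e^+$. Encode a pair $(S_1,S_2)$ by the $m$ tokens
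$$
T=\{e^-:e\notin S_1\}\cup\{e^+:e\in S_2\}.
$$
An item has one token in $T$ if the two sets agree on it. It has none if it lies in $S_1\setminus S_2$, and two if it lies in $S_2\setminus S_1$. A token set that encodes no pair of $k$-subsets has mass zero. The polynomial $P=\sum_T\mathrm{mass}(T)\,y^T$ is a product of two stable polynomials, so it is stable.

**Nodes.** A *node* consists of indices $j\le r\le m$ and a set $\sigma$ containing one token of each item in $[r]\setminus\{j\}$. Its *spare* tokens are $j^+$, $j^-$, and the unchosen tokens of the items $j+1,\dots,r$. Items beyond $r$ are *open*.

For a spare token $i$, let $\mathcal T_i$ consist of the sets formed from $\sigma$, the token $i$, and one token of each open item. Let $Z_i$ be its total mass, and let $f_i$ be the mass-weighted mean of $f$ on it.

Every pair in $\mathcal T_i$ is adjacent and satisfies
$$
p(S_1)\ge p(S_2). \tag{3}
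$$
Indeed, either $S_1=S_2$, or $S_1\setminus S_2=\{j\}$ and $S_2\setminus S_1=\{e\}$ with $e>j$.

For distinct spare tokens $i,l$ and an open item $e$, let $D_{il}(e)$ be the mass of the sets formed from $\sigma$, both $i$ and $l$, and one token of each open item other than $e$. Define
$$
R_{il}=\frac{Z_i+Z_l+\sum_{e>r}D_{il}(e)}{Z_iZ_l}.
$$
The numerator is at most one, because it counts disjoint families.

**Lemma 3.** *At every node, if $Z_i,Z_l>0$, then $|f_i-f_l|\le6^{m-r}\sqrt{\gamma R_{il}}$.*

*Proof.* We use downward induction on $r$.

*No open items.* Here $\mathcal T_i$ and $\mathcal T_l$ are single token sets of positive mass. Each has exactly $k$ plus tokens, so $i$ and $l$ have the same sign. If both are plus tokens, the two pairs share $S_1$, and $f_i=f_l$. Otherwise they share $S_2$. Suppose that $f_i=1$ and $f_l=0$. Then (3), applied to the pair of $l$, gives $p(S_2)<0$. The pair of $i$ therefore crosses the threshold, so $Z_i\le\gamma$ and $\gamma R_{il}\ge\gamma/Z_i\ge1$.

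*Splitting a node.* Let $\alpha,\beta$ be the tokens of item $r+1$. Adding either one to $\sigma$ gives a child node, which we indicate by a superscript. The family $\mathcal T_i$ splits into $\mathcal T_i^\alpha$ and $\mathcal T_i^\beta$. The children also have a family in common, $\mathcal T_\beta^\alpha=\mathcal T_\alpha^\beta$. Denote its mass by $Z_*$ and its mean by $f_*$.

Put $\pi_i=Z_i^\alpha/Z_i$ and $\pi_l=Z_l^\alpha/Z_l$. Name the two tokens so that $\Delta=\pi_i-\pi_l\ge0$. Then
$$
f_i-f_l=\pi_l(f_i^\alpha-f_l^\alpha)+(1-\pi_i)(f_i^\beta-f_l^\beta)+\Delta(f_i^\alpha-f_*)+\Delta(f_*-f_l^\beta), \tag{4}
$$
where terms with coefficient zero are omitted.

The numerator of $R_{il}$ does not increase in a child. The denominator is multiplied by $\pi_i\pi_l$ in one child and by $(1-\pi_i)(1-\pi_l)$ in the other. Therefore
$$
\pi_l^2R_{il}^\alpha\le R_{il},\qquad(1-\pi_i)^2R_{il}^\beta\le R_{il}. \tag{5}
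$$
For $\Delta>0$ we show that $Z_*>0$ and
$$
\Delta^2R_{i\beta}^\alpha\le4R_{il},\qquad\Delta^2R_{l\alpha}^\beta\le4R_{il}. \tag{6}
$$
Applying the induction hypothesis to (4) then gives the factor $1+1+2+2=6$. The two inequalities in (6) are exchanged by swapping $i$ with $l$ and $\alpha$ with $\beta$, so we prove the first.

*The common family is not too light.* Put
$$
\Gamma=\sqrt{Z_i^\alpha Z_l^\beta}-\sqrt{Z_i^\beta Z_l^\alpha}
=\frac{\Delta\sqrt{Z_iZ_l}}{\sqrt{\pi_i(1-\pi_l)}+\sqrt{(1-\pi_i)\pi_l}}.
$$
The last denominator is at most one by Cauchy–Schwarz. It is also at most $2\sqrt{\pi_i}$. Hence
$$
\Gamma^2\ge\Delta^2Z_iZ_l,\qquad\Gamma^2\ge\frac{\Delta^2Z_iZ_l}{4\pi_i}. \tag{7}
$$

Differentiate $P$ in the tokens of $\sigma$. Set to zero the other tokens of items in $[r]$, except $i$ and $l$. For each item beyond $r+1$, identify its two variables and extract the linear coefficient. These operations preserve stability and leave the quadratic form
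$$
Q=y_i(Z_i^\alpha y_\alpha+Z_i^\beta y_\beta)+y_l(Z_l^\alpha y_\alpha+Z_l^\beta y_\beta)+Z_*y_\alpha y_\beta+D_{il}(r+1)\,y_iy_l .
$$
Lemma 1 gives $\Gamma^2\le Z_*D_{il}(r+1)$. By (7), we obtain $Z_*>0$ and
$$
\frac{\Delta^2}{Z_*}\le\frac{D_{il}(r+1)}{Z_iZ_l}. \tag{8}
$$

*The other open items.* Fix $e>r+1$. Repeat the same operations, but keep the identified variable $u$ of item $e$. The result is a stable cubic
$$
uQ+y_iy_l(A_\alpha y_\alpha+A_\beta y_\beta)+y_\alpha y_\beta(X_iy_i+X_ly_l)+u^2(\text{a linear form}).
$$
Here $A_\alpha+A_\beta=D_{il}(e)$ and $X_i=D^\alpha_{i\beta}(e)$. Apply Lemma 1 to its derivatives in $y_\beta$ and in $y_\alpha$:
$$
\sqrt{Z_l^\beta X_i}\le\sqrt{Z_i^\beta X_l}+\sqrt{Z_*A_\beta},\qquad
\sqrt{Z_i^\alpha X_l}\le\sqrt{Z_l^\alpha X_i}+\sqrt{Z_*A_\alpha}.
$$
Multiply these by $\sqrt{Z_i^\alpha}$ and $\sqrt{Z_i^\beta}$, respectively, and add. The terms with $X_l$ cancel, leaving
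$$
\Gamma\sqrt{X_i}\le\sqrt{Z_*}\Big(\sqrt{Z_i^\alpha A_\beta}+\sqrt{Z_i^\beta A_\alpha}\Big)\le\sqrt{Z_*Z_iD_{il}(e)} .
$$
With the second bound in (7), this becomes
$$
\frac{\Delta^2D_{i\beta}^\alpha(e)}{Z_i^\alpha Z_*}\le\frac{4D_{il}(e)}{Z_iZ_l}. \tag{9}
$$

Finally, $\Delta^2/Z_i^\alpha\le1/Z_i$, since $\Delta\le\pi_i$. Add this to (8) and to (9) for all $e>r+1$. The left sides sum to $\Delta^2R^\alpha_{i\beta}$, and the right sides sum to at most $4R_{il}$. This proves (6). ∎

*Proof of Theorem 3.* Let $Z=\sum_S\nu_1(S)\nu_2(S)$, and draw $S$ in proportion to its mass. Both values of $f(S,S)$ carry mass at least $\mu$, so $Z\operatorname{Var}f\ge\mu/2$.

Reveal the memberships of the items $1,\dots,m$ in order. The law of total variance writes $Z\operatorname{Var}f$ as a sum of fewer than $2^m$ terms
$$
t=\frac{Z_iZ_l}{Z_i+Z_l}(f_i-f_l)^2.
$$
There is one term for each node with $r=j$ and $Z_iZ_l>0$, where $i=j^+$ and $l=j^-$. Some term is at least $\mu2^{-m-1}$.

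Trivially $t\le Z_i+Z_l$. Lemma 3 gives $t\le36^m\gamma/(Z_i+Z_l)$. Multiplying these bounds yields $t^2\le36^m\gamma$, so $\gamma\ge\mu^2/(4\cdot144^m)$. ∎

### A.5 Finding a pair of large mass

*Proof of Proposition 3.*

*Reduction to rank $k$.* Write $\nu_q(S)=\det\big((X_q^\top X_q)_S\big)$ with $X_q\in\mathbb R^{m\times m}$. Take independent standard Gaussian $k\times m$ matrices $G_1,G_2$, and put
$$
U=(k!)^{-1/(2k)}G_1X_1,\qquad V=(k!)^{-1/(2k)}G_2X_2.
$$
For each $S$, the ratio $\det(U_S)^2/\nu_1(S)$ is distributed as a product $Y=\prod_{j\le k}\chi_j^2/j$ of independent factors. The same holds for $V$ and $\nu_2$.

We have $\mathbb EY=1$. By convexity, $\mathbb EY^{-1/4}\le(\mathbb E(\chi_1^2)^{-1/4})^k=e^{O(k)}$. Markov's inequality and a union bound show that, with probability at least $0.9$, all these ratios lie between $e^{-O(m)}$ and $e^{O(m)}$.

*A polynomial for the family.* Every adjacent pair has the form $(A+i,A+j)$, where $A\subseteq N\setminus\{i,j\}$ has size $k-1$ and possibly $i=j$. Enumerate $i$ and $j$. Let $u_l,v_l$ be the columns of $U,V$, and put
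$$
c_A=\det[U_A,u_i]\det[V_A,v_j],\qquad W=\sum_{l\ne i,j}z_l\,t^{\lambda_l}u_lv_l^\top .
$$
The Cauchy–Binet formula gives
$$
\det(W+u_iv_j^\top)-\det W=\sum_Ac_Az^At^{\lambda(A)}.
$$
Membership in $\mathcal F$ depends only on $i$, $j$ and $\lambda(A)$. Interpolation in $t$ therefore evaluates, in polynomial time,
$$
h(z)=\sum_{A:\,(A+i,A+j)\in\mathcal F}c_Az^A .
$$

*A large value.* For $z$ uniform on $[0,1]$, we have $\mathbb E|a+bz|^{-1/2}\le4\max(|a|,|b|)^{-1/2}$. Now let all coordinates be independent and uniform. Integrating one variable at a time gives
$$
\mathbb E|h(z)|^{-1/2}\le4^mc_{\max}^{-1/2},
$$
where $c_{\max}$ is the largest absolute coefficient of $h$. So $|h(z)|\ge16^{-m}c_{\max}/100$ with probability at least $0.9$.

*A large coefficient.* Suppose $z$ has $r\ge k$ nonzero coordinates. The $r$ values of $h$ obtained by zeroing one of them sum to $(r-k+1)h(z)$. Keep the value of largest magnitude, and repeat until $k-1$ coordinates remain. The total loss is a factor of at most $\binom r{k-1}\le2^m$. One monomial survives. Since $z\le1$, its coefficient satisfies $|c_A|\ge e^{-O(m)}c_{\max}$.

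Return the pair of largest mass found over all $i,j$. Since $c_A^2$ is within $e^{O(m)}$ of the mass of its pair, the claim holds with probability at least $0.8$.

The values of $h$ along a successful run are at least $e^{-O(m)}$ in magnitude. Except with negligible probability, all matrix entries are at most exponential in a polynomial of the input length. Rounding $U$, $V$ and $z$ to polynomially many bits therefore preserves the bounds, and the remaining arithmetic is exact. ∎

### A.6 The guarantee for two categories

*Proof of Theorem 1.* We analyze Algorithm 1. By Propositions 2 and 3, there is an absolute constant $c_1$ such that, for $\xi\le2^{-m-1}$, step 2 finds a set of mass at least $e^{-c_1m}$. Fix $\xi=\min(2^{-m-1},e^{-c_1m}/4)$.

Bisection reaches the distance required in part 3 of Proposition 2 after $O(m+\log B)$ steps. Repeat each extraction polynomially many times and keep its best output. Then all extractions succeed together with probability at least $1/2$.

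Call $S$ *good for $q$* if $\ell_q(S)\ge a_q-O(m)$. By (1), a set of mass $e^{-O(m)}$ is good for category 1 if $p(S)\ge0$. It is good for category 2 if $p(S)\le0$.

*Step 3.* The weighted sum of the two equations in (1) gives
$$
w_1(\ell_1(S_w)-a_1)+w_2(\ell_2(S_w)-a_2)\ge-c_1m-1.
$$
If $w_2=\eta$, the second term on the left is at most $1/2$. So $S_w$ is good for category 1 whatever its price, and if it is returned it is good for both. The other endpoint is symmetric. If neither endpoint returns, they have the signs needed for bisection.

*Step 5.* The set $S_{w'}$ is good for category 2, because $p_{w'}(S_{w'})<0$. By part 3 of Proposition 2, its mass at $(w,p_w)$ is at least $\mu=e^{-c_1m}/2$. If $p_w(S_{w'})\ge0$, it is therefore also good for category 1.

*Step 6.* Otherwise Theorem 3 applies at $(w,p_w)$, with $S^+=S_w$ and $S^-=S_{w'}$. It gives an adjacent pair of mass $e^{-O(m)}$ with $p_w(S_1)\ge0>p_w(S_2)$. Since
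$$
0\le\lambda(S)-kp_w(S)/\eta\le k
$$
for every $k$-subset, this pair belongs to the family searched in step 6.

The returned pair therefore has mass $e^{-O(m)}$, with $p_w(S_1)\ge-\eta$ and $p_w(S_2)\le\eta$. Each factor $\nu_q(S_q)$ is at least the mass of the pair, and $w_q\ge\eta$. By (1), each $S_q$ is good for $q$.

Since $m\le28k$ and the targets were lowered by $62k$, the total loss is $O(k)$. ∎

*Proof of Corollary 1.* Run the algorithm, within its polynomial time bound, for every integer target pair in $[-B,B]^2$. If $T$ is optimal, the pair $(\lfloor\ell_1(T)\rfloor,\lfloor\ell_2(T)\rfloor)$ is attainable. Consider a successful output $(S_1,S_2)$ for this pair.

Every one-item Schur complement of $L^{(2)}$ lies between $\lambda_{\min}(L^{(2)})$ and $\max_iL^{(2)}_{ii}$. Hence $\ell_2(S_1)\ge\ell_2(S_2)-\log\kappa$, and
$$
d_q(S_1)\ge d_q(T)-C-1-(\log\kappa)/k\qquad(q=1,2).
$$
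The function $F_\tau$ is monotone in the scores and commutes with adding a constant to both. Return the best of the sets $S_1$, comparing values to accuracy $1/2$. ∎

### A.7 Three categories

An instance of three-dimensional matching has disjoint vertex classes $X_1,X_2,X_3$ of size $N$, and triples containing one vertex from each class. For some absolute $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with $N$ disjoint triples from instances with at most $(1-\varepsilon)N$ disjoint triples (Petrank, 1994). We may assume there are more than $N$ triples. Taking disjoint copies makes $N$ as large as needed.

*Proof of Theorem 2.* Let $g$ and the vectors $e_v$, one for each vertex, be orthonormal. Each triple $\{x,y,z\}$ gives an item in all three categories, with unit feature
$$
\sqrt{1-3\zeta^2}\,g+\zeta(e_x+e_y+e_z).
$$
These are near-duplicates, like the hubs of Xu et al. For each $q$ and each vertex $v\notin X_q$, add a *private* item $(q,v)$. It has feature $e_v$ and belongs only to category $q$. There are $6N$ private items, and the Gram matrix is rational.

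Put $k=7N$ and $R=\log(1/\zeta)$. With $u_i$ denoting the features, define
$$
I_q(S)=\log\det\Big(I+\rho^{-1}\sum_{i\in S\cap G_q}u_iu_i^\top\Big).
$$
This function is monotone in $S$, and $d_q(S)=\log\rho+I_q(S)/k$ when $|S|=k$.

*A perfect matching.* Select its $N$ triples and all private items. Category $q$ receives $3N$ vectors. After dropping the coordinate $g$, their determinant has absolute value $\zeta^N$. Hence
$$
I_q\ge\log(\rho^{-3N}\zeta^{2N})=7NR,
$$
which gives $d_q\ge a$.

*No large matching.* Let $|S|\le k+\varepsilon N/4$. Suppose $S$ contains $t$ triples and omits $s$ private items. Then $t\le N+s+\varepsilon N/4$ and $t\le8N$.

Take a maximal matching among these triples. It has size at most $(1-\varepsilon)N$, and every other triple covers at most two further vertices. The number $h$ of covered vertices therefore satisfies
$$
h\le2t+(1-\varepsilon)N\le3N+2s-\varepsilon N/2.
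$$

Apply Hadamard's inequality to the matrix defining $I_q(S)$. Its diagonal entry at $g$ is at most $1+8N/\rho$. Let $\deg v$ count the selected triples containing $v$. The entry at $e_v$ is

- at most $(2+\deg v)\zeta^{-3}$, if $(q,v)$ is selected;
- equal to one, if $v\in X_q$ is uncovered;
- at most $(2+\deg v)\zeta^{-1}$, otherwise.

Since $\sum_v\log(2+\deg v)\le3N+3t\le27N$, summing over the categories gives
$$
\begin{aligned}
\sum_qI_q(S)&\le\big[3(6N-s)+s+h\big]R+81N+3\log(1+8N/\rho)\\
&\le(21-\varepsilon/2)NR+81N+3\log(1+8N/\rho).
\end{aligned}
$$
For $\zeta$ sufficiently small and then $N$ sufficiently large, the mean of the $I_q(S)$ is at most $7NR-\varepsilon NR/7$.

Take $c=\varepsilon/150$, so that $ck\le\varepsilon N/4$, and apply this bound to $S=S_1\cup S_2\cup S_3$. By monotonicity,
$$
\frac13\sum_qd_q(S_q)\le a-\frac{\varepsilon R}{49}=a-\frac{\varepsilon}{147}\log\frac1\rho<a-c\log\frac1\rho. \qquad ∎
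$$
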